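\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dk}{\operatorname{det}_k}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{Stationary points of random matrix energy surfaces: from smooth saddles to degenerate minima}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Level curvature describes how an eigenvalue bends when one parameter is varied. With $d$ parameters a level becomes a surface. We ask how many minima, saddles and maxima this surface has, and how many of them lie at crossings with other levels. We answer the question for mean densities in the bulk of the spectrum of smooth stationary Gaussian fields of $N\times N$ GOE or GUE matrices, as $N\to\infty$ at fixed $d$. The density of stationary points of each multiplicity and Morse index is given by a finite-dimensional integral. For simple levels the total density has a closed form in every dimension. For $d\le3$ we evaluate all the densities. For GOE with $d=2$, smooth minima, saddles and maxima occur in the ratio $1:4:1$, and half of all local minima are Dirac points. For GUE with $d=3$ the ratio is $3:13:13:3$, and two fifths of the minima are Weyl points. When $d\to\infty$ after $N\to\infty$, the rescaled density of local minima is $d^{d/4}e^{O(d)}$. All but an exponentially small part of it comes from points where of order $\sqrt d$ levels coincide.
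\end{abstract}

\section{Introduction}

Let $\cS_N$ be the space of real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$) matrices of size $N$, with the norm $|A|=(\Tr A^2)^{1/2}$. We consider a random family $H(x)\in\cS_N$, $x\in\mathbb R^d$, whose orthonormal coordinates are independent centred Gaussian fields with covariance
\begin{equation}\label{model}
v\,\mathcal G(x-x'),\qquad v=\frac{2}{\beta N},\qquad \mathcal G(0)=1,\qquad \partial_a\partial_b\mathcal G(0)=-\delta_{ab}.
\end{equation}
The function $\mathcal G$ is smooth and does not depend on $N$. Each $H(x)$ is a GOE or GUE matrix, with limiting eigenvalue density $\rho(\mu)=\sqrt{4-\mu^2}/2\pi$. A level near $\mu$ moves by about one mean spacing over the distance
\[
\ell=\frac1{N\rho(\mu)\sqrt v},
\]
which is the usual unit of length in parameter space \cite{SA}.

For $d=1$ the standard example is $H_0\cos x+W\sin x$. The second derivative of a bulk level, divided by $2\pi\rho$, has the Zakrzewski--Delande distribution \cite{ZD,vO,FS}
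\begin{equation}\label{ZD}
\mathcal P(c)\propto(1+c^2)^{-1-\beta/2}.
\end{equation}
Fyodorov \cite{F} wrote the curvature distribution as an average over a smaller matrix, weighted by a power of its characteristic polynomial, and followed it to the soft edge of GUE.

For $d>1$ the curvature is a tensor. At a point where the level velocity vanishes, its signature decides whether the level has a minimum, a saddle or a maximum. It is natural to ask how many points of each kind there are. They are the equilibria and transition states of an adiabatic energy surface, and the van Hove points of a band \cite{VH}. The count has a feature absent for $d=1$. Levels can cross, and a level can attain a minimum at a crossing, where it is not differentiable.

Several lines of work come close to this question. Wilkinson and Austin \cite{WA} and Walker and Wilkinson \cite{WW} found the densities of isolated twofold degeneracies, and a chiral version was treated recently \cite{chiral}. Other studies of multiparameter families concern the Berry curvature and the quantum metric; see \cite{GW,Z}. Berkolaiko and Zelenko \cite{BZ} constructed a deterministic Morse theory of ordered eigenvalues. It identifies the correct notion of a nonsmooth stationary point and gives topological lower bounds on their number. Stationary points of scalar Gaussian fields have been counted by the Kac--Rice method in every dimension \cite{F04,BD,AD}. In convex optimization it is known that optimal extreme eigenvalues tend to be multiple \cite{Pataki}, and the rank of the solution of a random semidefinite program has been studied by integral geometry \cite{AB}. We have not found a count of the stationary points of random matrix levels for any $d\ge2$.

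We give such a count for the Gaussian model (\ref{model}). All results concern mean densities at a fixed $\mu\in(-2,2)$, with $N\to\infty$ taken first. We do not treat the soft edge or non-Gaussian families. The main technical step is a limit theorem for a block of the resolvent under an arbitrary positive power of the characteristic polynomial. It allows the unbounded observables that the counting requires, and we prove it by a symmetry argument.

The paper is arranged as follows. Section 2 derives the density for every multiplicity and index (Theorem 1). Section 3 treats simple levels in every dimension (Theorem 2). Section 4 gives the complete count for $d\le3$ (Theorem 3), and then shows that for large $d$ the minima are dominated by multiplicities of order $\sqrt d$ (Theorem 4). The two asymptotic lemmas used in Section 2 are proved in Appendices A and B.

\section{Density of stationary points: general consideration}

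\subsection{Stationary points in terms of a Gaussian field}

Let $\mu$ be an eigenvalue of $H(x)$ of multiplicity $\nu$, and let $V_a\in\cS_\nu$ be the compression of $\partial_aH(x)$ to its eigenspace. Following \cite{BZ}, we call $(x,\mu)$ \emph{stationary} if
\begin{equation}\label{stat}
\Tr QV_a=0\quad(1\le a\le d)\qquad\text{for some } Q>0 \text{ with }\Tr Q=1.
\end{equation}
For $\nu=1$ this says that the level velocity vanishes. Throughout we write
\[
s=\dim\cS_\nu-1=\nu-1+\tfrac\beta2\nu(\nu-1),\quad r=d-s,\quad p=\beta\nu,\quad n=N-\nu .
\]
We shall see that, almost surely, the nearby points where the multiplicity remains $\nu$ form a manifold of dimension $r$, on which the level has a nondegenerate critical point. Its Morse index $k\in\{0,\dots,r\}$ is called the index of $(x,\mu)$. Let $\cN^{(N)}_{\nu,k}(\mu)\,dx\,d\mu$ be the mean number of stationary points of multiplicity $\nu$ and index $k$ in $dx\,d\mu$.

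To count them, consider the smooth Gaussian field $f(x,\hat Q)=\Tr\hat QH(x)$, where $\hat Q\in\cS_N$ runs over nonnegative matrices of rank $\nu$ and trace one. Choose a basis in which a given $\hat Q$ equals $\diag(Q,0)$. Nearby matrices have the form
\[
e^{\mathcal Z}\diag(Q+\sigma,0)e^{-\mathcal Z},\qquad \mathcal Z=\begin{pmatrix}0&-Z^*\\ Z&0\end{pmatrix},\qquad\Tr\sigma=0 .
\]
We take $(\sigma,Z)$ as orthonormal coordinates at the given point. The volume element is then $dQ$ times the invariant volume on the Grassmannian $\mathrm{Gr}$ of $\nu$-planes. In the same basis write
\[
H=\begin{pmatrix}H_{11}&H_{21}^*\\ H_{21}&H_n\end{pmatrix},\qquad
\partial_aH=\begin{pmatrix}V_a&B_a^*\\ B_a&*\end{pmatrix},\qquad \chi_n=\det(\mu-H_n).
\]
The gradient of $f$ consists of the numbers $\Tr QV_a$, the traceless part of $H_{11}$, and $2H_{21}Q$. Thus a critical point of $f$ with value $\mu$ is described by $H_{11}=\mu$, $H_{21}=0$ and (\ref{stat}).

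For a displacement $\xi\in\mathbb R^d$ put $B(\xi)=\sum\xi_aB_a$, and let $J\xi$ be the traceless part of $\sum\xi_aV_a$. At a critical point the second-order part of $f$ is
\[
\tfrac12\sum_{a,b}\xi_a\xi_b\Tr Q(\partial_a\partial_bH)_{11}+\Tr(\sigma J\xi)+2\re\Tr QZ^*B(\xi)-\Tr QZ^*(\mu-H_n)Z .
\]
If $\chi_n\neq0$, we eliminate $Z$ at its stationary value $(\mu-H_n)^{-1}B(\xi)$. This produces the curvature tensor
\begin{equation}\label{tensor}
C_{ab}=\Tr Q(\partial_a\partial_bH)_{11}+2\re\Tr QB_a^*(\mu-H_n)^{-1}B_b .
\end{equation}
Let $C$ denote its restriction to $\ker J$. Eliminating $\sigma$ as well, we obtain
\begin{equation}\label{hess}
|\det\mathrm{Hess}\,f|=\det(2Q)^{\beta n}\,|\chi_n|^{p}\,\det(JJ^T)\,|\det C| .
\end{equation}

The Gaussian vector $(f,\nabla f)$ is nondegenerate, so the Kac--Rice theorem applies \cite[Ch.~6]{AW}. It says that almost surely all critical points are nondegenerate. It also gives the mean density of those with value $\mu$ and a prescribed local property. This density is the probability density of $(f,\nabla f)$ at $(\mu,0)$, times the conditional mean of $|\det\mathrm{Hess}\,f|$ restricted to that property.

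The event $\chi_n=0$ has conditional probability zero. Hence, almost surely, at every critical point the multiplicity is exactly $\nu$, the map $J$ is onto, and $C$ is nondegenerate. In particular $s\le d$, and $Q$ in (\ref{stat}) is unique. So the critical points of $f$ correspond one-to-one to the stationary points of multiplicity $\nu$.

Since $J$ is onto, the set where the multiplicity persists is locally a manifold with tangent space $\ker J$. Along it the level equals $f(x,\hat Q(x))$ for any smooth $\hat Q(x)$ supported on the eigenspace. That eigenspace rotates with velocity $Z=(\mu-H_n)^{-1}B(\xi)$. Therefore $C$ is the Hessian of the level on this manifold.

A singular nonnegative solution $Q$ of the equations in (\ref{stat}) would give a critical point of lower rank with $\chi_n=0$, so almost surely there is none. We may therefore use \cite[Theorem 1.5 and Corollary 2.4]{BZ}: \emph{the local minima of the ordered eigenvalues are exactly the stationary points with $k=0$, each being a minimum of the uppermost of its $\nu$ levels only.} Likewise $k=r$ gives a maximum of the lowest one.

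It remains to collect the Gaussian factors. By stationarity, $H(x)$ and the $\partial_aH(x)$ are independent, and they have the same law. Let $\mathcal P_{11},\mathcal P_{21}$ be the densities of $H_{11},H_{21}$. The density of $(f,\nabla f)$ at $(\mu,0)$ is
\[
\sqrt\nu\,\mathcal P_{11}(\mu)\,\mathcal P_{21}(0)\,\det(2Q)^{-\beta n}\,(2\pi v|Q|^2)^{-d/2}.
\]
Under the conditioning, the $V_a$ are independent Gaussian vectors in $Q^\perp$. The projection from $Q^\perp$ to the traceless matrices has Jacobian $1/(\sqrt\nu|Q|)$, so
\[
\langle\det JJ^T\rangle=\frac{d!}{r!}\,\frac{v^s}{\nu|Q|^2}.
\]
Moreover, $\ker J$ is a uniformly distributed $r$-plane, independent of $JJ^T$ and of the matrix (\ref{tensor}). Write $\dk X$ for $|\det X|$ if $X$ has exactly $k$ negative eigenvalues, and for $0$ otherwise. This is a continuous function of $X$. We arrive at the exact formula
\begin{equation}\label{exact}
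\cN^{(N)}_{\nu,k}(\mu)=\cD(\mu)\,\frac{d!}{r!}\,\frac{v^s}{(2\pi v)^{d/2}}\int_{\substack{Q>0\\ \Tr Q=1}}\frac{dQ}{\sqrt\nu\,|Q|^{d+2}}\;\frac{\langle|\chi_n|^p\dk C\rangle}{\langle|\chi_n|^p\rangle},
\end{equation}
where
\begin{equation}\label{D}
\cD(\mu)=\mathrm{vol}(\mathrm{Gr})\,\mathcal P_{21}(0)\,\mathcal P_{11}(\mu)\,\langle|\chi_n|^p\rangle .
\end{equation}

\subsection{Bulk limit: circular ensemble formulation}

Put $\mu=2\cos\varphi$ with $0<\varphi<\pi$, so that $\pi\rho=\sin\varphi$. Let $B$ be an $n\times L$ matrix independent of $H_n$, whose entries are independent and distributed as the off-diagonal entries of $H$. Define
\begin{equation}\label{K}
G=B^*(\mu-H_n)^{-1}B,\qquad K=\frac{G-\cos\varphi}{\sin\varphi},\qquad S=\frac{1+iK}{1-iK}.
\end{equation}
The matrix $S$ is unitary, and symmetric if $\beta=1$. Let $dS$ be the probability measure of the circular ensemble of size $L$, that is, COE for $\beta=1$ and CUE for $\beta=2$. We write $\E_{L,p}$ for the expectation under the Hua--Pickrell law \cite{Hua,BO}, which is proportional to
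\begin{equation}\label{HP}
|\det(1+S)|^p\,dS\ \propto\ \det(1+K^2)^{-\gamma}\,dK,\qquad\gamma=1+\tfrac\beta2(L-1)+\tfrac p2 .
\end{equation}
We shall often use the Morris integral \cite{Forrester}. With powers defined through the principal branch of $\Tr\log$, for real $a,b$ with $a+b>-1$,
\begin{equation}\label{morris}
\begin{aligned}
I_L(a,b)&=\int\det(1+S)^a\det(1+S^*)^b\,dS\\
&=\prod_{j=0}^{L-1}\frac{\Gamma(1+\frac{\beta j}2)\,\Gamma(1+a+b+\frac{\beta j}2)}{\Gamma(1+a+\frac{\beta j}2)\,\Gamma(1+b+\frac{\beta j}2)} .
\end{aligned}
\end{equation}
The following two facts are proved in the Appendices.

\begin{lemma}
Fix $\mu\in(-2,2)$, $p>0$, $L$ and $N-n$. If $\Phi$ is continuous on $\cS_L$ and $\Phi(K)/|\det(1-iK)|^p$ is bounded, then as $N\to\infty$
\[
\frac{\langle|\chi_n|^p\Phi(K)\rangle}{\langle|\chi_n|^p\rangle}\to\E_{L,p}\Phi(K).
\]
Moreover, $\langle|\chi_n|^p\rangle/\langle|\chi_{n-1}|^p\rangle\to1$.
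\end{lemma}

\begin{lemma}
For fixed $\mu\in(-2,2)$ and $\nu$ we have $\cD(\mu)/(N\rho)^{s+1}\to\delta_\nu$, where
\begin{equation}\label{delta}
\delta_\nu=\frac1{\nu!}\Big(\frac{\beta^2\pi}2\Big)^{\beta\nu(\nu-1)/4}\prod_{j=0}^{\nu-1}\frac{g_jg_{j+1}}{g_{j+\nu}},\qquad g_j=\Gamma\Big(1+\frac{\beta j}2\Big).
\end{equation}
\end{lemma}

{\bf Note:} For $L=1$ and $p=\beta$, Lemma 1 gives (\ref{ZD}). Its unweighted counterpart is the matrix Cauchy law of scattering theory \cite{Brouwer,FKN}. Convergence in distribution would not suffice here, because $\det C$ has heavy tails.

\medskip
Take an orthonormal basis of $\ker J$, and let $B=(B_1,\dots,B_r)$ in this basis, so that $L=\nu r$. Divide $K$ into blocks $K_{ab}$ of size $\nu$. For $\omega\in\cS_\nu$ define the real symmetric $r\times r$ matrix
\begin{equation}\label{X}
(X_\omega)_{ab}=\re\Tr\omega K_{ab}.
\end{equation}
By (\ref{model}), $\partial_a\partial_bH+\delta_{ab}H$ is independent of $H$ and its first derivatives. The resulting term $-\mu\delta_{ab}$ in (\ref{tensor}) cancels the term $2\cos\varphi\,\delta_{ab}$ coming from (\ref{K}). Hence
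\[
C=2\pi\rho\,(X_Q+\epsilon),
\]
where $\epsilon$ is independent of $(H_n,B)$ and tends to zero with all its moments.

Since $Q>0$ and $\Tr Q=1$, the matrix $X_Q$ is a compression of the direct sum of $\nu$ copies of $K$, regarded as a real operator. In this sum each eigenvalue of $K$ occurs $p$ times. Compression does not increase singular values, so
\[
|\det(X_Q+\epsilon)|\le(1+\|\epsilon\|)^r\,2^{pL/2}\,|\det(1-iK)|^p .
\]
Apply Lemma 1 to the supremum and the infimum of $\dk(X_Q+\epsilon)$ over $\|\epsilon\|\le\eta$, and let $\eta\to0$. The displayed bound makes the event $\|\epsilon\|>\eta$ negligible. Thus the ratio in (\ref{exact}) tends to $(2\pi\rho)^r\E_{L,p}\dk X_Q$, and it is bounded uniformly in $Q$.

Finally put $\omega=Q/|Q|$. The surface element of the unit sphere is $d\omega=dQ/(\sqrt\nu|Q|^{s+1})$, and $\Tr\omega=1/|Q|$. Lemma 2 and $Nv=2/\beta$ now give the general result.

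\begin{theorem}
For the model (\ref{model}) with $\beta\in\{1,2\}$, fixed $d$, fixed $\mu\in(-2,2)$ and $s\le d$, the limit
\[
\cN_{\nu,k}=\lim_{N\to\infty}\frac{\ell^d}{N\rho(\mu)}\,\cN^{(N)}_{\nu,k}(\mu)
\]
exists and does not depend on $\mu$ or $\mathcal G$. It equals
\begin{equation}\label{main}
\cN_{\nu,k}=\delta_\nu\,\frac{d!}{r!}\,\frac{(\beta\pi)^r}{(2\pi)^{d/2}}\int_{\omega>0,\ |\omega|=1}\Tr\omega\;\,\E_{\nu r,\beta\nu}\big[\dk X_\omega\big]\,d\omega .
\end{equation}
For $s>d$ there are almost surely no stationary points of multiplicity $\nu$.
\end{theorem}

Thus $\cN_{\nu,k}$ is the mean number of stationary points per level in a volume $\ell^d$. For $\nu=1$ the integral means evaluation at $\omega=1$, and for $r=0$ the expectation equals $1$. The symmetry $K\mapsto-K$ gives $\cN_{\nu,k}=\cN_{\nu,r-k}$.

\section{Simple levels in any dimension}

For $\nu=1$ formula (\ref{main}) becomes
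\begin{equation}\label{simple}
\cN_{1,k}=(\beta^2\pi/2)^{d/2}a_k,\qquad a_k=\E_{d,\beta}\dk X,\qquad X=\re K ,
\end{equation}
where the real part is taken entrywise.

\subsection{GOE: eigenvalues in a half-circle}

Here $X=K$, and $|\det(1+S)|\,|\det K|=|\det(1-S)|$. Since COE is invariant under $S\mapsto-S$, we get $\sum_ka_k=1$. Under the weight $|\det(1-S)|\,dS$, the eigenvalues of $S$ are distributed as the remaining eigenvalues of a COE matrix of size $d+1$ with one eigenvalue fixed at $1$. Negative eigenvalues of $K$ correspond to eigenvalues of $S$ in the lower half-circle.

\subsection{GUE: the phases of $U$ and $UU^T$}

Now $S=U$ is a CUE matrix and $-iK=(1-U)(1+U)^{-1}$. Averaging this with its transpose gives
\begin{equation}\label{UU}
-iX=(1+U)^{-1}(1-UU^T)(1+U^T)^{-1}.
\end{equation}
The weight in (\ref{HP}) therefore cancels the denominators:
\[
|\det(1+U)|^2\,|\det X|=|\det(1-UU^T)| .
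\]
The matrix $UU^T$ belongs to COE. So $\sum_ka_k$ is $I_d(\frac12,\frac12)$ at $\beta=1$, divided by $I_d(1,1)=d+1$ at $\beta=2$. The product (\ref{morris}) telescopes, and
\[
\sum_ka_k=\frac{\Gamma(\frac{d+1}2)}{\sqrt\pi\,\Gamma(\frac d2+1)} .
\]

To find the index, replace $U$ by $tU$ with $0\le t<1$. The matrix (\ref{UU}) then has positive definite Hermitian part. By continuity in $t$, the principal logarithms satisfy
\begin{equation}\label{log}
\Tr\log(-iX)=\Tr\log(1-UU^T)-2\Tr\log(1+U).
\end{equation}
The imaginary part of the left side is $\pi(k-d/2)$. Let $\phi_j\in(-\pi,\pi)$ and $\psi_j\in(0,2\pi)$ be the eigenphases of $U$ and $UU^T$. The imaginary part of the right side is $\sum(\psi_j-\pi)/2-\sum\phi_j$. We have proved the following.

\begin{theorem}
Under the assumptions of Theorem 1, the following holds for every $d$.

For GOE, $\sum_k\cN_{1,k}=(\pi/2)^{d/2}$. The proportion of index $k$ is the probability that exactly $k$ eigenvalues of a COE matrix of size $d+1$ lie in the open half-circle preceding a uniformly chosen eigenvalue.

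For GUE,
\[
\sum_k\cN_{1,k}=(2\pi)^{d/2}\,\frac{\Gamma(\frac{d+1}2)}{\sqrt\pi\,\Gamma(\frac d2+1)} .
\]
The proportion of index $k$ is the probability that $\sum\psi_j-2\sum\phi_j=2\pi k$, when $U\in U(d)$ has law proportional to $|\det(1-UU^T)|\,dU$.
\end{theorem}

\section{From few parameters to many}

\subsection{The complete count for $d\le3$}

For $d=1$, Theorem 2 and the symmetry $a_k=a_{d-k}$ suffice. For $d=2,3$ we need one more relation in each symmetry class, and the contribution of $\nu=2$. Higher multiplicities require $d\ge5$.

\emph{Simple GOE levels.} Write the eigenvalues of $S$ as $e^{2i\theta_j}$ with $0<\theta_1<\dots<\theta_d<\pi$. The weight of Section 3.1 is proportional to
\[
\prod_j\sin\theta_j\prod_{i<j}\sin(\theta_j-\theta_i)=\det[f_i(\theta_j)],
\]
and $k=0$ means $\theta_d<\pi/2$. For $d=2$ we have $f=(\sin\theta\cos\theta,\ \sin^2\theta)$. The integrals over $\theta_d<\pi/2$ and $\theta_d<\pi$ are $\pi/16$ and $3\pi/8$, so $a_0=1/6$. For $d=3$ we have $f=(\sin\theta,\ \sin\theta\cos^2\theta,\ \sin^2\theta\cos\theta)$. The two integrals are $\pi/48-1/18$ and $\pi/12$, so $a_0=1/4-2/(3\pi)$.

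\emph{Simple GUE levels.} By (\ref{UU}),
\[
|\det(1+U)|^2\det(-iX)=\overline{\det U}\,\det(1-UU^T).
\]
This changes sign when $U$ is multiplied on the right by a real reflection. Hence $\sum(-1)^ka_k=0$, which settles $d=2$.

For $d=3$, multiply the last identity by (\ref{log}) and integrate. We may expand the logarithms after replacing $U$ by $tU$ in them, and then let $t\to1$. Only monomials of degree one in each row of $U$ survive integration against $\overline{\det U}$. The terms of total degree three are
\[
-\tfrac23\Tr U^3+2\Tr U\,\Tr UU^T .
\]
Every monomial of the second term contains a square, and $\int\overline{\det U}\,\Tr U^3\,dU=1$. Dividing by $I_3(1,1)=4$ and taking real parts, we get $\pi(3a_0-a_1)=-1/6$. Together with $a_0+a_1=2/(3\pi)$ this gives $a_0=1/(8\pi)$ and $a_1=13/(24\pi)$.

\emph{Isolated crossings.} For $\nu=2$ we have $\delta_2=\pi/(6\sqrt2)$ for GOE and $\delta_2=\pi/6$ for GUE. If $\theta$ is the angle between $\omega$ and the identity matrix, then
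\[
\Tr\omega=\sqrt2\cos\theta,\qquad\det\omega=\cos^2\theta-\tfrac12,
\]
and $\omega>0$ means $\theta<\pi/4$. The integral of $\cos\theta$ over this cap is the volume of an $s$-dimensional ball of radius $2^{-1/2}$. So (\ref{main}) gives $\cN_{2,0}=\pi/12$ for GOE with $d=2$, and $\cN_{2,0}=\sqrt{2\pi}/6$ for GUE with $d=3$.

\emph{Lines of crossings.} For GOE with $d=3$ we have $r=1$ and $X_\omega=\Tr\omega K$. The $2\times2$ matrix $K$ has density proportional to $|\det(1-iK)^{-5/2}|^2$. Up to a constant, $\det(1-iK)^{-5/2}$ is the Fourier transform of $e^{-\Tr Y}\det Y$ restricted to $Y>0$. By Plancherel's theorem, for $T\ge0$,
\[
\E_{2,2}\,e^{i\Tr TK}\propto e^{-\Tr T}\int_{Y>0}e^{-2\Tr Y}\det Y\det(Y+T)\,dY .
\]
Under the Wishart weight $e^{-2\Tr Y}\det Y$, the mean of $Y$ is $\frac54$ times the identity and the mean of $\det Y$ is $\frac54$. Therefore
\[
\E_{2,2}\,e^{i\Tr TK}=e^{-\Tr T}\big(1+\Tr T+\tfrac45\det T\big).
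\]
Using $|x|=\frac2\pi\int_0^\infty(1-\cos tx)\,t^{-2}dt$, we find
\[
\Tr\omega\;\E_{2,2}|X_\omega|=\frac2\pi\Big((\Tr\omega)^2-\frac45\det\omega\Big)=\frac4{5\pi}(1+3\cos^2\theta).
\]
The integral of this over the cap is $\frac25(8-3\sqrt2)$, shared equally by $k=0$ and $k=1$. The prefactor in (\ref{main}) is $\sqrt\pi/4$. This completes the count.

\begin{theorem}
Under the assumptions of Theorem 1, all nonzero densities for $d\le3$ are given by the following table and the symmetry $\cN_{\nu,k}=\cN_{\nu,r-k}$.
\[
\renewcommand{\arraystretch}{1.6}
\begin{array}{cc|ccc}
 & d & \cN_{1,0} & \cN_{1,1} & \cN_{2,0}\\ \hline
\mathrm{GOE}&1&\sqrt{\pi/8}&\sqrt{\pi/8}&0\\
\mathrm{GOE}&2&\pi/12&\pi/3&\pi/12\\
\mathrm{GOE}&3&\frac{\sqrt{2\pi}}{48}(3\pi-8)&\frac{\sqrt{2\pi}}{48}(3\pi+8)&\frac{\sqrt\pi}{20}(8-3\sqrt2)\\ \hline
\mathrm{GUE}&1&\sqrt{2/\pi}&\sqrt{2/\pi}&0\\
\mathrm{GUE}&2&\pi/4&\pi/2&0\\
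\mathrm{GUE}&3&\frac14\sqrt{2\pi}&\frac{13}{12}\sqrt{2\pi}&\frac16\sqrt{2\pi}
\end{array}
\]
In particular, the share of crossings in the density of local minima is $1/2$ for GOE with $d=2$, about $0.817$ for GOE with $d=3$, and $2/5$ for GUE with $d=3$.
\end{theorem}

{\bf Note:} The table admits three checks. The rows with $d=1$ agree with Rice's formula applied to (\ref{ZD}). For GOE with $d=2$, the smooth and conical extrema together have density $4\cdot\pi/12$, equal to that of the saddles, as the Euler characteristic requires. Finally, for isolated crossings, replacing the cap by the hemisphere $\Tr\omega>0$ gives $\pi/6$ and $\frac23\sqrt\pi$. In our units these are the densities of all Dirac and Weyl points found in \cite{WA,WW}.

\subsection{Many parameters: the limit $d\to\infty$}

By Theorem 2 the density of simple stationary points grows only exponentially in $d$. We now show that degenerate minima are far more numerous. All implied constants below are absolute, and $\nu^2=O(d)$ because $s\le d$.

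Stirling's formula gives $\log g_j=\frac{\beta j}2\log\nu+O(\nu)$ for $j\le2\nu$, so $\delta_\nu=\nu^{-s/2}e^{O(d)}$. Also $d!/r!=s!\binom ds=\nu^{2s}e^{O(d)}$, and the unit sphere in $\cS_\nu$ has area $\nu^{-s}e^{O(d)}$. With $d\bar\omega$ the uniform probability measure on that sphere, (\ref{main}) becomes
\begin{equation}\label{large}
\cN_{\nu,k}=\nu^{s/2}e^{O(d)}\int_{\omega>0}\tau\;\E_{L,p}[\dk X_\omega]\,d\bar\omega,\qquad\tau=\Tr\omega\in[1,\sqrt\nu].
\end{equation}
We shall use the fact that the $L\times L$ corner of a matrix with law $\E_{M,p}$ has law $\E_{L,p}$. This goes back to Hua \cite{Hua}, and it also follows from Lemma 1.

\subsubsection{Upper bound for every multiplicity}

We claim that for $r\ge1$ and $\omega>0$
\begin{equation}\label{upper}
\E_{L,p}|\det X_\omega|\le5(r+2)(e\tau)^r .
\end{equation}
Let $\tilde K$ have law $\E_{M,p}$ and eigenvalues $\kappa_j$. Let $W$ be an independent real or complex $M\times L$ matrix with standard Gaussian real components. By polar decomposition of $W$ and the corner property, $W^*\tilde KW/(\beta M)$ converges in law to $K$ as $M\to\infty$. By Fatou's lemma it suffices to prove (\ref{upper}) with this matrix in place of $K$. Then $X_\omega$ has the law of $Y^TAY$. Here $Y$ is a real standard Gaussian $pM\times r$ matrix, and $A$ is diagonal with entries $\omega_i\kappa_j/(\beta M)$, each repeated $\beta$ times, the $\omega_i$ being the eigenvalues of $\omega$.

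Write $\det(1+zA)=\sum e_jz^j$, with $e_j=0$ for $j<0$. We first show that
\begin{equation}\label{second}
\E_Y\det(Y^TAY)^2=\frac{r!\,(r+2)!}6\big(3e_r^2-4e_{r-1}e_{r+1}+e_{r-2}e_{r+2}\big).
\end{equation}
Expand both determinants by the Cauchy--Binet formula. For two sets $I,I'$ of $r$ rows with $|I\setminus I'|=l$, Gram--Schmidt orthogonalization starting from the common rows gives
\[
\E_Y(\det Y_I)^2(\det Y_{I'})^2=(l!)^2\prod_{i=l+1}^ri(i+2)=\frac{r!\,(r+2)!}{(l+1)(l+2)} .
\]
A monomial in the entries of $A$ with $2l$ simple factors and $r-l$ squared factors has coefficient $\binom{2l}{l+h}$ in $e_{r+h}e_{r-h}$. So (\ref{second}) follows from
\[
3\binom{2l}l-4\binom{2l}{l+1}+\binom{2l}{l+2}=\frac6{(l+1)(l+2)}\binom{2l}l .
\]
By the Cauchy--Schwarz inequality, for every $t>0$,
\begin{equation}\label{first}
\E_Y|\det Y^TAY|\le(r+2)\,r!\sum_{|h|\le2}t^h|e_{r+h}| .
\end{equation}

Next let $\tilde S$ be the Cayley transform of $\tilde K$. For complex $u$,
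\[
\det(1+\tilde S)\det(1+u\tilde K)=\det\big((1+iu)+(1-iu)\tilde S\big).
\]
The function $\zeta\mapsto\int|\det(1+\zeta\tilde S)|^pd\tilde S$ is radial and subharmonic, so it increases with $|\zeta|$. The same holds with $\tilde S^*$ in place of $\tilde S$. Factoring out the larger of $1\pm iu$ therefore gives $\E_{M,p}|\det(1+u\tilde K)|^p\le e^{pM|u|}$. H\"older's inequality over the $\nu$ values $u=z\omega_i/(\beta M)$ yields
\[
\E_{M,p}|\det(1+zA)|\le e^{\tau|z|}.
\]
By Cauchy's formula, $\E_{M,p}|e_j|\le t^{-j}e^{\tau t}$. Taking $t=r/\tau$ in (\ref{first}) proves (\ref{upper}). Together with (\ref{large}), it shows that $\sum_k\cN_{\nu,k}\le\nu^{d/2}e^{O(d)}$. For $r=0$ this follows from (\ref{large}) directly.

\subsubsection{Lower bound for the most degenerate minima}

Let $\nu=\nu_*$ be the largest multiplicity with $s\le d$. Raising $\nu$ by one raises $s$ by $p+1$, so $r\le p$ and $L=O(d)$.

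First, the set $\{\omega\ge1/(3\sqrt\nu)\}$ has $d\bar\omega$-measure at least $e^{-O(d)}$. Indeed, a standard Gaussian element of $\cS_\nu$ has operator norm at most $c_0\sqrt\nu$ with probability at least $\frac12$, for an absolute constant $c_0$. Shifting this symmetric set by $2c_0\sqrt\nu$ times the identity multiplies its Gaussian measure by at least $e^{-2c_0^2\nu^2}$. The shifted set projects radially into the required one.

Fix such an $\omega$ and suppose $r\ge1$. We make $X_\omega$ positive by making one eigenvalue of $K$ large. Let $\kappa_1$ be the eigenvalue of largest modulus. The entry $K_{11}$ has density proportional to $(1+x^2)^{-1-p/2}$, so by symmetry
\[
\mathbb P(\kappa_1\ge1)\ge\tfrac12\,\mathbb P(|K_{11}|\ge1)\ge e^{-O(\nu)} .
\]
The reciprocals $y_j=1/\kappa_j$ of the eigenvalues have joint density proportional to
\[
\prod_j|y_j|^p(1+y_j^2)^{-\gamma}\prod_{i<j}|y_i-y_j|^\beta .
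\]
On the event $\kappa_1\ge1$, replace $y_1$ by $\eta y_1$ with $0<\eta<1$. Since $y_1$ has the smallest modulus, each $|y_j-y_1|$ is at worst halved, and $(1+y_1^2)^{-\gamma}$ increases. Consequently
\begin{equation}\label{event}
\mathbb P\big(\eta\kappa_1\ge\max(1,|\kappa_2|,\dots,|\kappa_L|)\big)\ge\eta^{p+1}\,2^{-\beta L}\,e^{-O(\nu)} .
\end{equation}
On this event $K\ge\kappa_1(uu^*-\eta)$, where the eigenvector $u$ is uniform on the unit sphere and independent of the eigenvalues. Regard $u$ as a real $p\times r$ matrix $Y$. The map $K\mapsto X_\omega$ preserves order and sends $1$ to $\tau$, so
\[
X_\omega\ge\kappa_1\Big(\frac{Y^TY}{3\sqrt\nu}-\eta\sqrt\nu\Big).
\]

Because $r\le p$, we have $Y^TY\ge c_1\nu^{-5}$ with probability at least $\frac12$, for an absolute $c_1\in(0,1)$. To see this, write $Y$ as a standard Gaussian matrix divided by its Frobenius norm. With probability at least $\frac34$ the square of that norm is at most $4pr$. With probability at least $\frac34$ each Gaussian column is at distance at least $1/(4r)$ from the span of the others, and then the least singular value is at least $r^{-3/2}/4$.

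Choose $\eta=c_1\nu^{-6}/6$. By (\ref{event}), $X_\omega\ge\eta$ with probability at least $e^{-O(d)}$. Hence $\E_{L,p}\operatorname{det}_0X_\omega\ge e^{-O(d)}$, which also holds for $r=0$. Since $\nu^{r/2}=e^{O(d)}$, formula (\ref{large}) gives $\cN_{\nu_*,0}\ge\nu_*^{d/2}e^{-O(d)}$. As $\nu_*\sim\sqrt{2d/\beta}$, the two bounds prove the last result.

\begin{theorem}
For $\beta\in\{1,2\}$ there is an absolute constant $A_0$ such that the limiting densities of Theorem 1 satisfy, for all $d$ and $\nu\le\nu_*$,
\[
\sum_k\cN_{\nu,k}\le A_0^d\,\nu^{d/2},\qquad\cN_{\nu_*,0}\ge A_0^{-d}\,\nu_*^{d/2}.
\]
Hence the density of local minima is $\sum_\nu\cN_{\nu,0}=d^{d/4}e^{O(d)}$. For some absolute $c>0$, the multiplicities $\nu\le c\sqrt d$ contribute a fraction at most $e^{-d}$ of it.
\end{theorem}

We have not determined the constant in $e^{O(d)}$, nor the most likely value of $\nu/\sqrt d$.

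\section*{Appendix A: The resolvent weighted by the characteristic polynomial}

We prove Lemma 1. Put $w=|\chi_n\det(1-iK)|^p$. This is a power of the modulus of a polynomial in Gaussian variables, so it has finite mean. Let $m_n$ be the law of $S$ under the weight $w/\langle w\rangle$. We have
\[
|\chi_n|^p=w\,\Big|\det\frac{1+S}2\Big|^p ,
\]
and $\Phi(K)/|\det(1-iK)|^p$ is a bounded function of $S$, continuous outside a $dS$-null set. It is therefore enough to show that $m_n\to dS$ weakly, and that $\langle w\rangle$ changes by a factor $1+o(1)$ when $n$ is lowered by one.

\medskip
\emph{Step 1: removing one row.} We perform one step of tridiagonalization, as in \cite{DE}. Rotate the first column of $B$ onto the first axis, so that
\[
H_n=\begin{pmatrix}h&b^*\\ b&H_{n-1}\end{pmatrix},\qquad B=\begin{pmatrix}t&\xi\\ 0&B''\end{pmatrix},\qquad t>0.
\]
The matrices $H_{n-1}$ and $B'=(b,B'')$ form the same model in size $n-1$, and we mark its quantities by primes. The triple $(t,h,\xi)$ is independent of them and tends to $(1,0,0)$ with all moments.

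For $u=(u_1,u_>)\in\mathbb C^L$ let $\psi=(\mu-H_n)^{-1}Bu$ and $y=Gu$. Put $u'=(\psi_1,u_>)$ and $y'=G'u'$. The block equations for $\psi$ give
\begin{equation}\label{pivot}
\begin{aligned}
tu_1&=(\mu-h)u_1'-y_1'-\xi u'_>,&\qquad u_>&=u'_>,\\
y_1&=tu_1',& y_>&=y'_>+\xi^*u_1' .
\end{aligned}
\end{equation}
This linear map takes the graph of $G'$ to the graph of $G$.

Let $P'=(e^{-i\varphi}-G')^{-1}$. Then $(e^{i\varphi}-G')P'=-S'$, so both $P'$ and $G'P'$ are affine functions of $S'$. Applying (\ref{pivot}) to the columns of $(P',G'P')$ gives a pair $(P,GP)$ with
\[
t\det P=(\mu-h-G'_{11})\det P'=\frac{\chi_n}{\chi_{n-1}}\det P' .
\]
Set $A_\pm=(e^{\pm i\varphi}-G)P$. Since $1\pm iK=\mp i(e^{\pm i\varphi}-G)/\sin\varphi$, we get
\[
S=-A_+A_-^{-1},\qquad w=|t\det A_-|^p\,w' .
\]
By (\ref{pivot}), $A_\pm$ are continuous functions of $(t,h,\xi,S')$, and $t\det A_-$ is a polynomial in their real coordinates. At $(t,h,\xi)=(1,0,0)$ we have $A_+=-RS'$ and $A_-=R^{-1}$, where
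\[
R=\diag(e^{i\varphi},1,\dots,1).
\]
The matrix $S'$ ranges over a compact set. Averaging first over $(t,h,\xi)$, we conclude that for continuous $F$
\begin{equation}\label{step}
\langle wF(S)\rangle=\langle w'F(RS'R)\rangle+o(\langle w'\rangle).
\end{equation}
In particular $\langle w\rangle/\langle w'\rangle\to1$.

\medskip
\emph{Step 2: enlarging the symmetry.} Let $m$ be a subsequential limit of $m_n$. It is invariant under $S\mapsto OSO^*$, with $O$ orthogonal for $\beta=1$ and unitary for $\beta=2$. By (\ref{step}) in size $n+1$, its image under $S\mapsto RSR$ has the same invariance. Suppose $L\ge2$.

For $\beta=1$, let $SU(L)$ act by $S\mapsto VSV^T$. The closed subgroup preserving $m$ contains $SO(L)$ and $R^{-1}SO(L)R$. Since $e^{i\varphi}$ is not real, its Lie algebra strictly contains $\mathfrak{so}(L)$. The real representation $\mathfrak{su}(L)/\mathfrak{so}(L)$ is irreducible, so the subgroup is all of $SU(L)$.

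For $\beta=2$, let $SU(L)\times SU(L)$ act by $S\mapsto V_1SV_2^*$. The subgroup preserving $m$ contains the diagonal and the pairs $(R^{-1}OR,\,ROR^{-1})$. Since $e^{2i\varphi}\ne1$, its Lie algebra strictly contains the diagonal one. The quotient by the diagonal is the irreducible adjoint representation, so again the whole group preserves $m$.

In both cases the group acts transitively on each level set of $\det S$. Thus $m$ is determined by the law of $\det S$, which is trivially true for $L=1$ as well. It remains to prove that this law is uniform.

\medskip
\emph{Step 3: the determinant.} Add columns to $B$ until it has $M>L$ of them, and mark the new quantities by tildes. Along a further subsequence the weighted law of $\tilde S$ tends to a measure $\tilde m$, to which Step 2 applies. Divide $\tilde S$ into blocks of sizes $L$ and $M-L$, and put $\Theta=\det(1+\tilde S_{22})$. The matrix $K$ is a corner of $\tilde K$, and $1+\tilde S=2(1-i\tilde K)^{-1}$. Block inversion gives
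\[
S=\tilde S_{11}-\tilde S_{12}(1+\tilde S_{22})^{-1}\tilde S_{21},\qquad\det(1+\tilde S)=\Theta\det(1+S),
\]
\[
w=2^{-p(M-L)}|\Theta|^p\,\tilde w,\qquad\det S=(\overline\Theta/\Theta)\det\tilde S .
\]
Multiplying the first row and the first column of $\tilde S$ by the same phase leaves $\Theta$ unchanged. It also carries the invariant measure on one level set of the determinant to that on another. Hence, under $\tilde m$, the variable $\Theta$ is independent of $\det\tilde S$ and has the same law as under $d\tilde S$. For an integer $q\ne0$ it follows that
\begin{equation}\label{fourier}
\Big|\int(\det S)^q\,dm\Big|\le\frac{\big|\int\Theta^{p/2-q}\,\overline\Theta^{\,p/2+q}\,d\tilde S\big|}{\int|\Theta|^p\,d\tilde S}.
\end{equation}

Under $d\tilde S$, unitary invariance in the first $L$ coordinates shows that $S$ has law $dS$ and is independent of $\tilde S_{22}$. The factorization of $\det(1+\tilde S)$ also holds for the principal logarithms, by continuity along $t\tilde S$, $0\le t\le1$. So $\int\Theta^a\overline\Theta^b d\tilde S$ is the product in (\ref{morris}) taken over $L\le j<M$. Where $I_L(a,b)=0$ this follows by continuity in $a,b$. The right side of (\ref{fourier}) is therefore
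\[
\prod_{j=L}^{M-1}\frac{\Gamma(x_j)^2}{|\Gamma(x_j-q)\Gamma(x_j+q)|},\qquad x_j=1+\frac p2+\frac{\beta j}2 .
\]
The factors are $1-q^2/x_j+O(j^{-2})$, so the product tends to zero as $M\to\infty$. The left side of (\ref{fourier}) does not depend on $M$ and must vanish. Hence $m=dS$, and Lemma 1 follows.

\section*{Appendix B: Bulk asymptotics of the factor $\cD$}

We prove Lemma 2. Invariant $\nu$-planes of $H$ are the zeros of $H_{21}$ on the Grassmannian, and the derivative at a zero is $Z\mapsto H_nZ-ZH_{11}$. Counting them by the Kac--Rice formula expresses the $\nu$-point correlation function of the eigenvalues as
\[
\mathcal R_\nu(\lambda)=c_\nu|\Delta(\lambda)|^\beta\,\mathrm{vol}(\mathrm{Gr})\,\mathcal P_{21}(0)\,\mathcal P_{11}(\diag\lambda)\,\Big\langle\prod_{i=1}^\nu|\det(\lambda_i-H_n)|^\beta\Big\rangle .
\]
Here $\Delta$ is the Vandermonde determinant, and $c_\nu|\Delta|^\beta d\lambda$ is the image of Lebesgue measure on $\cS_\nu$ under the map to ordered eigenvalues. Mehta's integral \cite{Forrester} gives
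\begin{equation}\label{weyl}
c_\nu=\nu!\,(2\pi)^{\beta\nu(\nu-1)/4}\,g_1^\nu\Big/\prod_{j=1}^\nu g_j .
\end{equation}

We need to let the $\lambda_i$ coalesce uniformly in $N$. Let $y_j=\langle|\chi_j|^p\rangle^{1/p}$, and note that $p\ge1$. After a rotation, $\chi_j=(\mu-h)\chi_{j-1}-\|b\|^2\chi_{j-2}$, with $(h,\|b\|)$ independent of $(\chi_{j-1},\chi_{j-2})$. Jensen's inequality gives
\[
\frac{j-1}N\,y_{j-2}\le y_j+2y_{j-1}.
\]
Thus the numbers $z_j=N^{-j}n(n-1)\cdots(n-j+1)\,y_{n-j}$ satisfy $z_{j+2}\le z_j+2z_{j+1}$. By Lemma 1, $z_1\le3z_0$ for large $N$, and so $z_j\le3^jy_n$ for all $j$. Expanding in principal minors, we find
\[
\big\langle|\det(\mu+t/N-H_n)-\chi_n|^p\big\rangle^{1/p}\le\sum_{j\ge1}\frac{|t|^j}{j!}z_j\le(e^{3|t|}-1)\,y_n .
\]
H\"older's inequality and the explicit form of $\mathcal P_{11}$ now give, uniformly in large $N$ and small $t\in\mathbb R^\nu$,
\begin{equation}\label{uniform}
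\frac1{(N\rho)^\nu}\,\mathcal R_\nu\Big(\mu+\frac t{N\rho}\Big)=c_\nu|\Delta(t)|^\beta\,\frac{\cD(\mu)}{(N\rho)^{s+1}}\,\big(1+O(|t|)\big).
\end{equation}

It is classical that the left side converges to the bulk correlation function $\mathcal R_\nu^{\rm bulk}(t)$, and that the unfolded circular ensemble has the same limit \cite{Forrester,PS}. Convergence after integration over small balls is all we need. Letting $N\to\infty$ and then $t\to0$ in (\ref{uniform}), we obtain
\[
\lim_{N\to\infty}\frac{c_\nu\cD(\mu)}{(N\rho)^{s+1}}=\lim_{t\to0}\frac{\mathcal R_\nu^{\rm bulk}(t)}{|\Delta(t)|^\beta}.
\]
The right side can be read off from the circular ensemble of size $M$. There the analogue of (\ref{uniform}) follows from rotation invariance and Bernstein's $L^p$ inequality for polynomials. The coefficient of $|\Delta(t)|^\beta$ at $t=0$ is
\[
\frac{M!}{(M-\nu)!\,M^\nu}\;\frac{g_1^\nu\,g_{M-\nu}}{g_M}\Big(\frac{2\pi}M\Big)^{\beta\nu(\nu-1)/2}I_{M-\nu}\Big(\frac p2,\frac p2\Big).
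\]
The factors of $I_{M-\nu}$ are $g_jg_{j+2\nu}/g_{j+\nu}^2$, and they telescope. As $M\to\infty$ the coefficient tends to
\[
(\beta\pi)^{\beta\nu(\nu-1)/2}\,g_1^\nu\prod_{j=0}^{\nu-1}\frac{g_j}{g_{j+\nu}} .
\]
Dividing by (\ref{weyl}) gives (\ref{delta}).

\begin{thebibliography}{99}
\bibitem{SA} B.D. Simons and B.L. Altshuler, {\it Phys. Rev. Lett.} {\bf 70} 4063 (1993)
\bibitem{ZD} J. Zakrzewski and D. Delande, {\it Phys. Rev. E} {\bf 47} 1650 (1993)
\bibitem{vO} F. von Oppen, {\it Phys. Rev. Lett.} {\bf 73} 798 (1994); {\it Phys. Rev. E} {\bf 51} 2647 (1995)
\bibitem{FS} Y.V. Fyodorov and H.-J. Sommers, {\it Z. Phys. B} {\bf 99} 123 (1995)
\bibitem{F} Y.V. Fyodorov, Level curvature distribution: from bulk to the soft edge of random Hermitian matrices, arXiv:1108.0950
\bibitem{VH} L. Van Hove, {\it Phys. Rev.} {\bf 89} 1189 (1953)
\bibitem{WA} M. Wilkinson and E.J. Austin, {\it Phys. Rev. A} {\bf 47} 2601 (1993)
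\bibitem{WW} P.N. Walker and M. Wilkinson, {\it Phys. Rev. Lett.} {\bf 74} 4055 (1995)
\bibitem{chiral} Density of zero-energy conical intersections in chiral random-matrix fields, arXiv:2612.09462
\bibitem{GW} O. Gat and M. Wilkinson, {\it SciPost Phys.} {\bf 10} 149 (2021)
\bibitem{Z} J. Zakrzewski, Quantum chaos and level dynamics, arXiv:2302.05934
\bibitem{BZ} G. Berkolaiko and I. Zelenko, Morse inequalities for ordered eigenvalues of generic self-adjoint families, {\it Invent. Math.} (2024); numbering as in arXiv:2304.04331
\bibitem{F04} Y.V. Fyodorov, {\it Phys. Rev. Lett.} {\bf 92} 240601 (2004)
\bibitem{BD} A.J. Bray and D.S. Dean, {\it Phys. Rev. Lett.} {\bf 98} 150201 (2007)
\bibitem{AD} J.-M. Aza\"is and C. Delmas, arXiv:1911.02300
\bibitem{Pataki} G. Pataki, {\it Math. Oper. Res.} {\bf 23} 339 (1998)
\bibitem{AB} D. Amelunxen and P. B\"urgisser, {\it Math. Program.} {\bf 149} 105 (2015)
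\bibitem{AW} J.-M. Aza\"is and M. Wschebor, Level Sets and Extrema of Random Processes and Fields (Wiley, 2009)
\bibitem{Hua} L.K. Hua, Harmonic Analysis of Functions of Several Complex Variables in the Classical Domains (AMS, 1963)
\bibitem{BO} A. Borodin and G. Olshanski, {\it Commun. Math. Phys.} {\bf 223} 87 (2001)
\bibitem{Forrester} P.J. Forrester, Log-Gases and Random Matrices (Princeton University Press, 2010)
\bibitem{Brouwer} P.W. Brouwer, {\it Phys. Rev. B} {\bf 51} 16878 (1995)
\bibitem{FKN} Y.V. Fyodorov, B.A. Khoruzhenko and A. Nock, {\it J. Phys. A} {\bf 46} 262001 (2013)
\bibitem{DE} I. Dumitriu and A. Edelman, {\it J. Math. Phys.} {\bf 43} 5830 (2002)
\bibitem{PS} L. Pastur and M. Shcherbina, Eigenvalue Distribution of Large Random Matrices (AMS, 2011)
\end{thebibliography}

\end{document}
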